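# Latent conditional random fields, local projectors, and polynomial-time learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hidden Markov models (HMMs) with well-conditioned parameters can be learned in polynomial time. Their discriminative counterparts, conditional random fields (CRFs) with hidden states, are trained by local search. They have lacked a comparable guarantee, because their normalizing constant ties every label to the whole input. We obtain such a guarantee in two steps. First, under a local rank condition, we express the conditional distribution as a product of commuting projectors, each determined by a table of local frequencies. Second, we prove that the resulting estimator learns the CRF in polynomial time, with error of order $n/\sqrt N$ up to a logarithm, for $n$ sites and $N$ examples. The input distribution is arbitrary and unknown. The result covers linear chains with unknown label noise and smoothed latent-dynamic CRFs with enough labels, and it extends to graphs of bounded degree.

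## 1. Introduction

Let $X_{1:T}$ be a sequence of inputs in a finite set $\Omega_0$, and let $Y_{1:T}$ be a sequence of labels in a finite set $\Lambda_0$. A latent linear-chain CRF with $k$ hidden states specifies only the law of the labels given the inputs:

$$p(y_{1:T}|x_{1:T})=\frac{1}{Z(x_{1:T})}\,\lambda^\top F_1(x_1,y_1)\cdots F_T(x_T,y_T)\,\rho . \tag{1.1}$$

The $k\times k$ matrices $F_t(a,y)$ and the vectors $\lambda,\rho$ are nonnegative, and $Z(x_{1:T})>0$ normalizes the distribution. This family contains ordinary CRFs with local finite-valued features [1], their latent-dynamic extension [2], and aligned weighted transducers [3]. We observe independent pairs $(X_{1:T},Y_{1:T})$, never the hidden states, and wish to estimate (1.1) in polynomial time.

For generative models, spectral methods solve this problem under rank conditions [4, 5, 6]. They also apply to locally normalized transducers, for which $Z\equiv1$ [7], and to undirected models whose hidden variables have three conditionally independent views [8]. Some condition is needed, since unrestricted HMMs encode noisy parities [4].

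These methods do not apply to (1.1). Division by $Z$ destroys the low rank on which they rely. A CRF is the posterior of a generative chain [9], but the inputs of that chain have a law proportional to $Z$, which the data need not follow. Tabulating the dependence over a long window has a cost exponential in the correlation length.

Chaganty and Liang [10] set the goal of efficient, provably consistent estimation for discriminative latent-variable models, and reached it for mixtures of linear regressions. Mixtures of generalized linear models with a known input density were treated in [11]. For latent sequence models there are convex relaxations [12] and generalization bounds [13], but these do not guarantee recovery of $p(y|x)$. As far as we know, the problem has remained open for (1.1), even with uniformly distributed inputs.

Our proofs are no longer on a graph than on a chain, so we work on a graph. Let $G=(V,\mathcal E)$ be a simple graph with $n$ vertices, whose degrees lie between $1$ and $\Delta$. Each vertex $v$ carries an input $x_v\in\Omega$ and a label $y_v\in\Lambda$, with $\Omega$ and $\Lambda$ finite. Each edge $e$ carries a hidden state $h_e\in[k]=\{1,\dots,k\}$. Writing $h_{\partial v}=(h_e)_{e\ni v}$, the model is

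$$p(y|x)=\frac1{Z(x)}\sum_{h\in[k]^{\mathcal E}}\ \prod_{v\in V}\Psi_v(x_v)[y_v,h_{\partial v}], \tag{1.2}$$

where $\Psi_v(a)$ is a nonnegative $|\Lambda|\times k^{\deg v}$ matrix. Cutting (1.1) into consecutive blocks gives (1.2) on a path.

**Definition 1**

(i) The model (1.2) is "$\kappa$-regular" if every $\Psi_v(a)$ has full column rank and condition number at most $\kappa$.

(ii) For an edge $e=uv$, put $x_e=(x_u,x_v)$ and $\mu_e(x_e)=\Pr(X_e=x_e)$. An input $x$ is "covered" if $\mu_e(x_e)>0$ for all $e$.

Regularity asks that the label of a vertex, or the labels of a block, respond in linearly independent ways to the adjacent hidden states. No assumption is made on the law of $X$. Throughout, $K$ denotes a quantity of the form

$$K=(2\kappa|\Omega||\Lambda|)^{C\Delta},$$

where the absolute constant $C$ may increase from line to line. On a chain, $K$ is a fixed polynomial in $\kappa$, $|\Omega|$ and $|\Lambda|$.

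The paper contains two main results.

(a) A regular latent CRF has an explicit expression in terms of local frequencies (Proposition 1). The frequencies depend on the law of $X$, but the resulting conditional distribution does not.

(b) Substituting empirical frequencies gives an estimator $\hat p$, trained in time polynomial in $K$, $n$ and $N$. With probability at least $1-\delta$,

$$\mathbb E_X\|\hat p(\cdot|X)-p(\cdot|X)\|_1\le K n\sqrt{\frac{\log(n/\delta)}{N}} \tag{1.3}$$

(Proposition 2). We then verify regularity for two standard families of chains (Proposition 3), and show that the graph need not be known (Proposition 4).

Several ingredients come from the theory of tensor networks. Regularity is a quantitative form of what is called injectivity there. An injective network is a locally transformed product of states on the edges, and it is determined by local subspaces [14, 15, 16]. Such facts underlie efficient tomography [17], and oblique local projectors appear in [18]. Tomography, however, has many copies of one state. Here every input defines a different distribution, typically sampled at most once. The new steps are to extract the local subspaces from this unknown mixture, to compute commuting projectors from the subspaces alone, and to control their product in $\ell_1$.

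## 2. Representation of latent CRFs by local statistics

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the pseudoinverse, and $E_{ij}$ for matrix units. The input of $\Psi_v$ is omitted when it is fixed.

Multiplying a local factor by a positive function of the input leaves (1.2) unchanged, an invariance used for HMM classifiers in [19]. We may therefore assume that all singular values of every $\Psi_v(a)$ lie in $[1/\kappa,1]$. If $s_v(h_{\partial v})$ denotes the sum of a column of $\Psi_v$, then

$$1/\kappa\le s_v(h_{\partial v})\le\sqrt{|\Lambda|},\qquad k^{\deg v}\le|\Lambda|,\qquad Z(x)=\sum_h\prod_v s_v(h_{\partial v}). \tag{2.1}$$

Fix an edge $e=uv$ and its two inputs. Put $d_u=k^{\deg u-1}$, $d_v=k^{\deg v-1}$ and $d=d_ud_v$. Order the columns of $\Psi_u$ and $\Psi_v$ so that $h_e$ is the first index, and define

$$\Xi(W)=\Psi_uW\Psi_v^\top,\qquad \mathcal D=\{I_k\otimes C:\ C\in\mathbb R^{d_u\times d_v}\},\qquad U=\Xi(\mathcal D)\subset\mathbb R^{\Lambda\times\Lambda}.$$

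The map $\Xi$ is injective, with singular values in $[\kappa^{-2},1]$. The orthogonal projector onto $\mathcal D$ is

$$Q(W)=\frac1k\sum_{i,j\in[k]}(E_{ij}\otimes I)\,W\,(E_{ij}\otimes I)^\top .$$

Hence $\Pi_e=\Xi Q\Xi^+$ is a projector onto $U$, in general oblique, and

$$\Pi_e=\frac1k\sum_{i,j\in[k]}D^{ij}_{u,e}\otimes D^{ij}_{v,e},\qquad D^{ij}_{u,e}=\Psi_u(E_{ij}\otimes I)\Psi_u^+ . \tag{2.2}$$

Here $D\otimes D'$ acts by $W\mapsto DWD'^\top$.

The first lemma computes $\Pi_e$ from the subspace $U$ alone. To any orthogonal projector $P$ on $\mathbb R^{\Lambda\times\Lambda}$ we associate the linear map

$$\mathcal L_P(W)=\Big((I-P)\big(J_aW^\top J_b\big)\Big)_{a,b\in\Lambda\times\Lambda},\qquad J_a=P(E_a). \tag{2.3}$$

**Lemma 1**

Let $P$ be the orthogonal projector onto $U$, and let $P'$ be the orthogonal projector onto $\ker\mathcal L_P$. Then

(i) $\mathcal L_P$ has rank $(k^2-1)d$, and its nonzero singular values are at least $1/K$;

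(ii) $P'P$ has rank $d$, its nonzero singular values are at least $\kappa^{-2}$, and $\Pi_e=(P'P)^+$.

**Proof of Lemma 1.**

1. For $W\in\mathbb R^{\Lambda\times\Lambda}$, write
$$W'=\Xi^*(W)=\Psi_u^\top W\Psi_v=\sum_{\alpha\le d_u,\ \beta\le d_v}W'_{\alpha\beta}\otimes E_{\alpha\beta},$$
with $k\times k$ blocks $W'_{\alpha\beta}$. If $J=\Xi(I\otimes C)$ and $J'=\Xi(I\otimes C')$, then
$$JW^\top J'=\Xi\big((I\otimes C)\,W'^\top(I\otimes C')\big). \tag{2.4}$$
Thus $W'\in\mathcal D$ implies $\mathcal L_P(W)=0$.

2. Every $J\in U$ satisfies $J=\sum_aJ[a]J_a$. By the Cauchy–Schwarz inequality,
$$\|(I-P)(JW^\top J)\|_F\le\|J\|_F^2\,\|\mathcal L_P(W)\|.$$
Take $J=\Xi(I\otimes E_{\alpha\beta})$, so that $\|J\|_F^2\le k$. By (2.4), $JW^\top J=\Xi\big((W'_{\alpha\beta})^\top\otimes E_{\alpha\beta}\big)$. The distance from this matrix to $U$ is at least $\kappa^{-2}\operatorname{dist}(W'_{\alpha\beta},\mathbb RI_k)$. Summing squares over the $d$ blocks gives
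$$\|(I-Q)W'\|_F\le\sqrt d\,k\kappa^2\,\|\mathcal L_P(W)\|. \tag{2.5}$$
Therefore $\ker\mathcal L_P=\{W:\Xi^*(W)\in\mathcal D\}$. Its orthogonal complement is $U_0=\Xi(\mathcal D^\perp)$, of dimension $(k^2-1)d$.

   Since $\Xi^*$ is surjective, $W-(\Xi^*)^+(I-Q)W'$ belongs to the kernel. By (2.5), the distance from $W$ to the kernel is at most $\sqrt d\,k\kappa^4\|\mathcal L_P(W)\|$. This proves (i).

3. Part (ii) is a version of Greville's formula [20]. We have $\operatorname{range}\Xi=U\oplus U_0$, and $I-P'$ projects orthogonally onto $U_0$. So $P'P$ has kernel $U^\perp$, and its range is the orthogonal complement of $U_0$ within $\operatorname{range}\Xi$. Consequently $(P'P)^+$ vanishes on
$$U_0\oplus(\operatorname{range}\Xi)^\perp=\ker\Pi_e .$$
For $J\in U$, we have $J-P'PJ\in U_0$, whence $(P'P)^+J=(P'P)^+P'PJ=J$. Thus $(P'P)^+=\Pi_e$. The bound on singular values follows from $\|\Pi_e\|\le\kappa^2$. □

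We next show that $U$ is visible in the data. Let $S$ be a set of one or two vertices, let $a$ be a value of $X_S$ with positive probability, and let $B\subset V\setminus S$. Define the table

$$M^a_{S,B}\big[y_S,(x_B,y_B)\big]=\Pr(Y_S=y_S,\ X_B=x_B,\ Y_B=y_B\mid X_S=a). \tag{2.6}$$

Let $\ell(S)$ be the number of edges with exactly one endpoint in $S$, and let $g\in[k]^{\ell(S)}$ denote their states. Let $\Phi[y_S,g]$ be $\prod_{v\in S}\Psi_v(a_v)[y_v,h_{\partial v}]$, summed over the state of the edge inside $S$ if there is one.

The map $\Phi$ is $\Psi_v$, or $\Psi_u\otimes\Psi_v$, or $C\mapsto\Xi(I\otimes C)$. In each case it is injective, with singular values at least $\kappa^{-2}$. When $S$ is an edge, its range is $U$.

**Lemma 2**

Whatever the law of $X$,

(i) the columns of $M^a_{S,B}$ lie in the range of $\Phi$;

(ii) if $B$ is the set of neighbours of $S$ outside $S$, these columns span the range of $\Phi$, and the $k^{\ell(S)}$ nonzero singular values of $M^a_{S,B}$ are at least $1/K$;

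(iii) for $v\in S$, the law of $Y_v$ given $X_S=a$ is $\Psi_v(a_v)c$, where all entries of $c$ lie in $[1/K,K]$.

**Proof of Lemma 2.**

1. Fix an input $x$ with $x_S=a$, and fix all labels outside $S$. By (1.2), the function $y_S\mapsto p(y|x)$ is a linear combination of the columns of $\Phi$. Each column of (2.6) is a linear combination of such functions.

2. Let $B$ be the set of neighbours, so that $|B|\le2\Delta$. Let $t$ collect the states of the edges that meet $B$ but not $S$. The factors at vertices outside $S\cup B$ do not involve $g$. Sum them over their labels and over the remaining hidden states, and divide by $Z(x)$. This gives a nonnegative function $\gamma_x(t)$. Put
$$\gamma(x_B,t)=\mathbb E\big[\mathbf 1\{X_B=x_B\}\,\gamma_X(t)\mid X_S=a\big].$$
Then $M^a_{S,B}=\Phi R$, where
$$R[g,(x_B,y_B)]=\sum_t\gamma(x_B,t)\prod_{w\in B}\Psi_w(x_w)\big[y_w,(g,t)_{\partial w}\big]. \tag{2.7}$$

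   Every edge recorded in $(g,t)$ meets $B$, so the map $(g,t)\mapsto((g,t)_{\partial w})_{w\in B}$ is injective. For a vector $\xi$ indexed by $g$, the $x_B$ block of $R^\top\xi$ is therefore the image under $\bigotimes_{w\in B}\Psi_w(x_w)$ of a vector that holds the numbers $\xi(g)\gamma(x_B,t)$ at distinct coordinates. Hence
$$\|R^\top\xi\|\ge\kappa^{-|B|}\,\|\gamma\|\,\|\xi\|.$$
The entries of $\Phi R$ sum to one, so (2.1) gives $\|\gamma\|_1\ge1/K$. As $\gamma$ has at most $(|\Omega||\Lambda|)^{|B|}$ entries, $\|\gamma\|\ge1/K$. Thus $R$ has full row rank and singular values at least $1/K$, which proves (ii).

3. Given $X=x$, the law of $Y_v$ is $\Psi_vc_x$, where
$$c_x(h_{\partial v})=\frac1{Z(x)}\sum_{(h_e)_{e\not\ni v}}\ \prod_{w\ne v}s_w(h_{\partial w}).$$
Changing $h_{\partial v}$ affects at most $\Delta$ factors. By (2.1), any two entries of $c_x$ are within a factor $(\kappa\sqrt{|\Lambda|})^\Delta$ of each other. Also $\sum_{h_{\partial v}}s_v(h_{\partial v})c_x(h_{\partial v})=1$. All entries therefore lie in $[1/K,K]$, and averaging over $x$ preserves these bounds. □

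In the factorization $M^a_{S,B}=\Phi R$, the input law and the normalizing constant enter only through $R$. Passing to the column space removes both.

For an edge $e$ and a pair $x_e$, let $M_e$ be the table in Lemma 2(ii), with $S=e$ and $a=x_e$. For each vertex $v$, choose once and for all an incident edge $e(v)$. Let $r_v$ be the marginal of $Y_v$ in $M_{e(v)}$. We let $\Pi_e$ act on functions of $y\in\Lambda^V$ through the two labels at the ends of $e$.

**Proposition 1.** *Let (1.2) be $\kappa$-regular, and let $x$ be covered. For each edge, let $P$ be the orthogonal projector onto the column space of $M_e$, and let $P'$ be the orthogonal projector onto $\ker\mathcal L_P$. Then $\Pi_e=(P'P)^+$ and, for every ordering of the edges,*

$$f_x:=\Big(\prod_{e\in\mathcal E}\Pi_e\Big)\bigotimes_{v\in V}r_v=\Gamma(x)\,p(\cdot|x)\qquad\text{with }\Gamma(x)>0. \tag{2.8}$$

**Proof of Proposition 1.** The first assertion follows from Lemmas 1 and 2. By Lemma 2(iii), $r_v=\Psi_vc_v$ with $c_v$ positive. Expand every projector using (2.2), with indices $i,j\in[k]^{\mathcal E}$.

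At a vertex $v$, we have $\Psi_v^+\Psi_v=I$, and the matrix units belonging to different edges act on different hidden coordinates. In any order, therefore,

$$\Big(\prod_{e\ni v}D^{i_ej_e}_{v,e}\Big)r_v=c_v(j_{\partial v})\,\Psi_v[\,\cdot\,,i_{\partial v}]. \tag{2.9}$$

The sums over $i$ and $j$ now separate. The sum over $i$ is $Z(x)p(\cdot|x)$. This gives (2.8) with

$$\Gamma(x)=k^{-|\mathcal E|}\sum_{i,j}\prod_v s_v(i_{\partial v})\,c_v(j_{\partial v})>0. \tag{2.10}$$

□

## 3. Polynomial-time learning of latent CRFs

We first turn (2.8) into an estimator. We then specialize it to linear chains, and finally treat an unknown graph.

### 3.1. The estimator and its error

The learner knows $G$ and $k$, and receives $N$ independent pairs $(X,Y)$. For each edge $e$ and each input pair, it performs the following steps, with $d$ as in Section 2.

- Form the empirical conditional table $\hat M_e$, taken to be zero if the pair never occurs. Its marginals give the vectors $\hat r_v$.
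- Let $\hat P$ project onto the span of the $d$ leading left singular vectors of $\hat M_e$.
- Let $I-\hat P'$ project onto the span of the $(k^2-1)d$ leading right singular vectors of $\mathcal L_{\hat P}$.
- Set $\hat\Pi_e=(\hat P'\hat P)^+$.

Training takes $KnN$ arithmetic operations, together with at most $Kn$ singular value decompositions of matrices of size at most $K$.

For a new input $x$, use the tables of its pairs $x_e$ and a fixed ordering of the edges to define

$$\hat f_x=\Big(\prod_e\hat\Pi_e\Big)\bigotimes_v\hat r_v .$$

This function may take negative values, so we convert it into a distribution. Number the vertices, and let $\hat f_x(y_{1:t})$ be the sum of $\hat f_x$ over the remaining labels. If the total mass $\hat f_x(\varnothing)$ is not positive, let $\hat p(\cdot|x)$ be uniform. Otherwise set

$$\hat p(y_t|y_{1:t-1},x)=\frac{\hat f_x(y_{1:t})_+}{\sum_{b\in\Lambda}\hat f_x(y_{1:t-1},b)_+}, \tag{3.1}$$

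where $z_+=\max(z,0)$. The denominator is at least $\hat f_x(y_{1:t-1})$. By induction, (3.1) is defined on every prefix that can be reached, and

$$\hat p(y_{1:t}|x)\le\hat f_x(y_{1:t})_+\big/\hat f_x(\varnothing). \tag{3.2}$$

Each $\hat\Pi_e$ is a sum of at most $|\Lambda|^2$ tensor products of two matrices. Thus $\hat f_x$ has the form of the numerator of (1.2), with real factors and $|\Lambda|^2$ states per edge. On chains, trees and graphs of bounded treewidth, the sum-product algorithm therefore evaluates and samples $\hat p(\cdot|x)$ in time polynomial in $K$ and $n$.

The projectors can have norm larger than one, and $\Gamma(x)$ can be exponentially small. Multiplying operator norms would thus give an exponential error bound. The next lemma avoids this by using the positivity of the hidden factors.

**Lemma 3**

Let $x$ be covered. Suppose that $\|\hat\Pi_e-\Pi_e\|\le\theta_e$ and $\|\hat r_v-r_v\|\le\theta_v$, and put $\theta=\sum_e\theta_e+\sum_v\theta_v$. Then

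$$\|\hat f_x-f_x\|_1\le\Gamma(x)\big(\exp(K\theta)-1\big).$$

**Proof of Lemma 3.** Write each estimated object as its true value plus an error, and expand $\hat f_x$. A term is specified by the sets $\mathcal E'\subset\mathcal E$ and $V'\subset V$ at which the error is selected. The term with both sets empty is $f_x$.

Fix $(\mathcal E',V')$. For $e\notin\mathcal E'$, expand $\Pi_e$ by (2.2). For $e\in\mathcal E'$, expand $\hat\Pi_e-\Pi_e$ into $|\Lambda|^4$ tensor products of matrix units, with coefficients of absolute value at most $\theta_e$. On these edges, set $i_e=j_e=1$ by convention.

Every summand is now a coefficient times a product vector $\bigotimes_v z_v$, whose $\ell_1$ norm is $\prod_v\|z_v\|_1$. Call $v$ affected if it lies in $V'$ or is an endpoint of an edge of $\mathcal E'$. At an unaffected vertex, (2.9) gives

$$\|z_v\|_1=s_v(i_{\partial v})\,c_v(j_{\partial v}).$$

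At an affected vertex, $z_v$ results from applying at most $\Delta$ matrices of norm at most $\kappa$ to $r_v$, or to $\hat r_v-r_v$ if $v\in V'$. Hence $\|z_v\|_1\le K$, with an additional factor $\theta_v$ if $v\in V'$. By (2.1) and Lemma 2(iii), $s_vc_v\ge1/K$ for all arguments. After enlarging $K$, we obtain

$$\|z_v\|_1\le K\,s_v(i_{\partial v})\,c_v(j_{\partial v}),$$

with the same additional factor.

There are at most $2|\mathcal E'|+|V'|$ affected vertices. The sum over the indices outside $\mathcal E'$ is part of the nonnegative sum in (2.10). The term $(\mathcal E',V')$ therefore has $\ell_1$ norm at most

$$\Gamma(x)\prod_{e\in\mathcal E'}\big(k|\Lambda|^4K^2\theta_e\big)\prod_{v\in V'}(K\theta_v).$$

Enlarge $K$ once more and sum over all pairs of sets that are not both empty. The result is at most $\Gamma(x)\big[\prod_e(1+K\theta_e)\prod_v(1+K\theta_v)-1\big]$, which gives the claim. □

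**Proposition 2.** *Let (1.2) be $\kappa$-regular, let the law of $X$ be arbitrary, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all covered inputs $x$,*

$$\|\hat p(\cdot|x)-p(\cdot|x)\|_1\le K\sum_{e\in\mathcal E}\sqrt{\frac{\log(n/\delta)}{N\mu_e(x_e)}} . \tag{3.3}$$

*On this event (1.3) holds. In particular, $Kn^2\varepsilon^{-2}\log(n/\delta)$ examples suffice for average error $\varepsilon$.*

**Proof of Proposition 2.**

1. *Errors of the tables.* An empirical distribution of $N'$ independent observations has expected Euclidean error at most $1/\sqrt{N'}$. Changing one observation changes this error by at most $\sqrt2/N'$. By McDiarmid's inequality, with probability at least $1-\exp(-\iota)$, the error is at most
$$(1+\sqrt\iota)/\sqrt{N'}. \tag{3.4}$$

   Take $\iota=\log(3n\Delta|\Omega|^2/\delta)$, and consider a pair of probability $\mu>0$. If $N\mu\ge8\iota$, Chernoff's bound shows that it occurs at least $N\mu/2$ times, except with probability $\exp(-\iota)$. We then apply (3.4) conditionally on its occurrences. If $N\mu<8\iota$, we use $\|\hat M_e-M_e\|_F\le\sqrt2$. A union bound gives, with probability at least $1-\delta$,
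$$\eta_e:=\|\hat M_e-M_e\|_F\le4\sqrt{\frac{\iota}{N\mu_e(x_e)}} \tag{3.5}$$
for all edges and all pairs of positive probability.

   Fix a covered $x$, and put $\eta=\sum_e\eta_e$. It suffices to bound the left side of (3.3) by $K\eta$. As that side never exceeds $2$, we may assume $\eta\le1/K$ for a sufficiently large $K$.

2. *Errors of the projectors.* Suppose that $A$ has rank $m$ and least nonzero singular value $\sigma$. Let $P_A$ and $P_{\hat A}$ project onto the $m$ leading left singular directions of $A$ and $\hat A$. Then
$$\|P_{\hat A}-P_A\|=\|(I-P_{\hat A})P_A\|\le\frac{\|(I-P_{\hat A})A\|}{\sigma}\le\frac{2\|\hat A-A\|}{\sigma}. \tag{3.6}$$
The same bound holds for right singular directions. Lemma 2(ii) thus gives $\|\hat P-P\|\le K\eta_e$.

   The projector occurs three times in each of the $|\Lambda|^4$ components of (2.3), so $\|\mathcal L_{\hat P}-\mathcal L_P\|\le3|\Lambda|^2\|\hat P-P\|$. By Lemma 1(i) and (3.6), $\|\hat P'-P'\|\le K\eta_e$. Consequently
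$$\|\hat P'\hat P-P'P\|\le K\eta_e\le\tfrac12\kappa^{-2}.$$
The map $\hat P'\hat P$ has rank at most $d$. By Lemma 1(ii), its rank is exactly $d$ and its pseudoinverse has norm at most $2\kappa^2$.

   For matrices of equal rank, Wedin's inequality [21] gives $\|\hat A^+-A^+\|\le2\|\hat A^+\|\,\|A^+\|\,\|\hat A-A\|$. Hence $\|\hat\Pi_e-\Pi_e\|\le K\eta_e$. Marginalization also gives $\|\hat r_v-r_v\|\le K\eta_{e(v)}$.

3. *Error of the distribution.* By Lemma 3,
$$\zeta:=\|\hat f_x/\Gamma(x)-p(\cdot|x)\|_1\le K\eta\le\tfrac12 .$$
The total mass of $\hat f_x/\Gamma(x)$ is within $\zeta$ of one. It follows that $\hat f_x(\varnothing)>0$ and $\|\hat f_x/\hat f_x(\varnothing)-p(\cdot|x)\|_1\le4\zeta$. Using (3.2),
$$\|\hat p(\cdot|x)-p(\cdot|x)\|_1=2\sum_y\big(\hat p(y|x)-p(y|x)\big)_+\le8\zeta .$$
Together with (3.5), this proves (3.3).

   Finally, $X$ is almost surely covered, and
$$\mathbb E\,\mu_e(X_e)^{-1/2}=\sum_a\sqrt{\mu_e(a)}\le|\Omega|.$$
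Averaging (3.3) and using $|\mathcal E|\le n\Delta$ gives (1.3). □

**Remark 1**

The bound (3.3) also applies to inputs that have probability zero during training. It is enough that each of their adjacent pairs occurs sufficiently often, possibly in different examples.

### 3.2. Linear chains

For an interval of $m$ positions in (1.1), fix the inputs and multiply the corresponding matrices $F_t$. Arrange the entries of these products in a block matrix $\Psi$. Its rows are indexed by the $m$ labels, and its columns by the two end states.

Suppose that all such matrices have full column rank and condition number at most $\kappa$, and that $T\ge2m$. Cut the chain into $\lfloor T/m\rfloor$ blocks, the last of which absorbs the remainder. The first factor is then $\xi\mapsto\Psi(\lambda\otimes\xi)$. The last is $\xi\mapsto(\Psi(\xi\otimes\rho_z))_z$, where $z$ ranges over the remaining labels and $\rho_z$ is the corresponding product applied to $\rho$.

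Since $Z>0$, we have $\lambda\ne0$ and some $\rho_z\ne0$. Both boundary maps therefore have condition number at most $\kappa$. After padding the alphabets with unused symbols, we obtain a $\kappa$-regular model with

$$\Delta\le2,\qquad|\Omega|\le|\Omega_0|^{2m},\qquad|\Lambda|\le|\Lambda_0|^{2m}.$$

We verify the block condition for two families. The first has the rank conditions familiar from spectral learning of HMMs, together with bounded ratios between transition weights. It includes CRFs whose labels pass through an unknown, input-dependent noise channel. The second is the latent-dynamic CRF, in which each label has its own group of hidden states. Single labels then have a rank-deficient emission matrix as soon as the groups contain more than one state.

**Proposition 3.**

*(i) Let $F_t(a,y)[i,j]=A_t(a)[i,j]\,O_t(a)[y,j]$. Suppose that all $A_t(a)$ and $O_t(a)$ have full column rank and condition number at most $\kappa_0$. Suppose also that the entries of each $A_t(a)$ are positive and within a factor $\kappa_0$ of each other. Then the block condition holds with $m=2$ and $\kappa=\kappa_0^4$.*

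*(ii) Let each label own $q$ hidden states, with $|\Lambda_0|\ge q^2+2$ and $k=q|\Lambda_0|$. Let $F_t(a,y)=A_t(a)P_y$, where $P_y$ is the coordinate projector onto the states of $y$, and*

$$A_t(a)[i,j]=w_t(a,i,j)\,\Theta_{ij}.$$

*The numbers $w_t(a,i,j)\in[\omega,1]$ are arbitrary and fixed, with $\omega>0$. The variables $\Theta_{ij}\in[0,1]$ are independent, with densities at most $1/\omega$. With probability at least $1-\delta$ over $\Theta$, the block condition holds with $m=3$ and $\kappa=(Tk|\Omega_0|/(\omega\delta))^{O(1)}$.*

*In both cases the CRF is learnable under every input distribution. Time and sample size are polynomial in $T$, $k$, $|\Omega_0|$, $|\Lambda_0|$, $1/\varepsilon$, $1/\delta$, and respectively $\kappa_0$ or $1/\omega$.*

**Proof of Proposition 3.** Number the positions of a block from $1$, and suppress their inputs.

1. In case (i),
$$\Psi[(y_1,y_2),(i,l)]=\sum_jA_1[i,j]\,O_1[y_1,j]\,A_2[j,l]\,O_2[y_2,l].$$
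Thus $\Psi=(O_1\otimes O_2)\operatorname{diag}\big((A_2[j,l])_{j,l}\big)(A_1^\top\otimes I)$. The three factors are injective, with condition numbers at most $\kappa_0^2$, $\kappa_0$ and $\kappa_0$.

2. In case (ii), write $A^{y,y'}$ for the $q\times q$ block of a matrix $A$ between two labels. For a $k\times k$ matrix $\xi$,
$$(\Psi\xi)[y_1,y_2,y_3]=\big\langle(A_1^\top\xi)^{y_1,y_3},\ A_2^{y_1,y_2}A_3^{y_2,y_3}\big\rangle .$$
For each $(y_1,y_3)$, choose $q^2$ middle labels different from both. Let $H_{y_1y_3}$ be the $q^2\times q^2$ matrix whose rows are the corresponding products $A_2^{y_1,y_2}A_3^{y_2,y_3}$. Then
$$\sigma_{\min}(\Psi)\ge\sigma_{\min}(A_1)\min_{y_1,y_3}\sigma_{\min}(H_{y_1y_3}). \tag{3.7}$$
The $2q^2$ blocks of $\Theta$ used in $H_{y_1y_3}$ are distinct, so its rows are independent.

3. We use two standard facts, as in the smoothed analysis of [22]. First, the least singular value of a $D\times D$ matrix is at least $D^{-1/2}$ times the least distance from a row to the span of the others. Second, if $z$ has independent coordinates with densities at most $b$, then
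$$\Pr(|\langle\nu,z\rangle|\le\tau)\le2b\tau/\|\nu\|_\infty . \tag{3.8}$$
Here we can take $b=\omega^{-2}$. Applying (3.8) to each row of $A_1$, with $\nu$ a unit normal to the other rows, gives
$$\Pr\big(\sigma_{\min}(A_1)\le\tau/k\big)\le2bk^2\tau .$$

   Now let $AA'$ be a row of $H_{y_1y_3}$. Condition on the other rows, and let the $q\times q$ matrix $\nu$ be a unit normal to them. Some entry of $\nu$ has absolute value at least $1/q$. By (3.8), some entry of $A^\top\nu$ exceeds $\tau$ in absolute value, except with probability $2bq\tau$.

   Given such an $A$, the quantity $\langle\nu,AA'\rangle=\langle A^\top\nu,A'\rangle$ exceeds $\tau^2$ in absolute value, except with probability $2b\tau$. A union bound over the rows gives
$$\Pr\big(\sigma_{\min}(H_{y_1y_3})\le\tau^2/q\big)\le4bq^3\tau .$$

4. Over all positions, input triples and pairs of end labels, the total failure probability is at most $6T|\Omega_0|^3bk^3\tau$. Choose $\tau$ so that this equals $\delta$. Outside the failure event, (3.7) gives $\sigma_{\min}(\Psi)\ge\tau^3/k^2$. The entries of $\Psi$ sum to at most $k^4$, so its condition number is at most $k^6/\tau^3$.

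The last assertion follows from Proposition 2. If $T<2m$, the whole conditional table has polynomial size and can be estimated directly. □

### 3.3. Unknown graphs

The ranks in Lemma 2 also reveal the edges.

**Proposition 4.** *Let (1.2) be $\kappa$-regular, with $k\ge2$ and with $\kappa$ and $\Delta$ known. Under every input distribution, $G$ can be recovered with probability at least $1-\delta$ from $N=K\log(n/\delta)$ examples, in time $KNn^{O(\Delta)}$.*

**Proof of Proposition 4.** Let $\sigma=1/K$ be the lower bound in Lemma 2(ii). For each set $S$ of one or two vertices, choose its most frequent input value $a$. This value occurs at least $N/|\Omega|^2$ times.

For every $B\subset V\setminus S$ with $|B|\le2\Delta$, count the singular values of $\hat M^a_{S,B}$ that exceed $\sigma/2$. Let $\hat d(S)$ be the largest count.

There are at most $(n+1)^{2\Delta+2}|\Omega|^2$ triples $(S,a,B)$. By (3.4) and a union bound, with probability at least $1-\delta$ all the tables used have error less than $\sigma/2$. Weyl's inequality and Lemma 2(i)–(ii) then give $\hat d(S)=k^{\ell(S)}$ for every $S$. Since

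$$\ell(\{u,v\})=\deg u+\deg v-2\cdot\mathbf 1\{uv\in\mathcal E\},$$

two vertices are adjacent exactly when $\hat d(\{u,v\})<\hat d(\{u\})\,\hat d(\{v\})$. □

## 4. Discussion

Regular latent CRFs can be learned in polynomial time without a model of their inputs. Global normalization and the input law alter the local frequency tables, but not their column spaces. Each column space determines one projector, and the product of these projectors reconstructs the conditional distribution with errors that add over the edges. This gives a guarantee of the kind known for HMMs [4, 5] and locally normalized transducers [7], now for globally normalized models.

The estimator is improper: it returns a model with signed factors rather than the original potentials. Training is efficient on every graph of bounded degree, but we claim efficient inference only for bounded treewidth. Finding the most probable label sequence is a separate problem, which is NP-hard for general latent chains even when the parameters are known [23].

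Regularity bounds the ratios between local weights, and it excludes models with a single label for a long sequence. For latent-dynamic CRFs with fewer than $q^2+2$ labels, Proposition 2 applies whenever longer blocks are well conditioned, but we have not proved a smoothed bound in that range. Removing the restriction on weight ratios and allowing high-dimensional continuous features remain open.

## References

1. Lafferty, J.; McCallum, A.; Pereira, F. Conditional random fields: probabilistic models for segmenting and labeling sequence data. *ICML*, 2001.
2. Morency, L.-P.; Quattoni, A.; Darrell, T. Latent-dynamic discriminative models for continuous gesture recognition. *CVPR*, 2007.
3. Eisner, J. Parameter estimation for probabilistic finite-state transducers. *ACL*, 2002.
4. Mossel, E.; Roch, S. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16, 2006.
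5. Hsu, D.; Kakade, S.; Zhang, T. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78, 2012.
6. Stratos, K.; Rush, A.; Cohen, S.; Collins, M. Spectral learning of refinement HMMs. *CoNLL*, 2013.
7. Balle, B.; Quattoni, A.; Carreras, X. A spectral learning algorithm for finite state transducers. *ECML PKDD*, 2011.
8. Chaganty, A.; Liang, P. Estimating latent-variable graphical models using moments and likelihoods. *ICML*, 2014.
9. Smith, N.; Johnson, M. Weighted and probabilistic context-free grammars are equally expressive. *Comput. Linguist.* 33, 2007.
10. Chaganty, A.; Liang, P. Spectral experts for estimating mixtures of linear regressions. *ICML*, 2013.
11. Sedghi, H.; Janzamin, M.; Anandkumar, A. Provable tensor methods for learning mixtures of generalized linear models. *AISTATS*, 2016.
12. Quattoni, A.; Balle, B.; Carreras, X.; Globerson, A. Spectral regularization for max-margin sequence tagging. *ICML*, 2014.
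13. Bello, K.; Honorio, J. Learning latent variable structured prediction models with Gaussian perturbations. arXiv:1805.09213, 2018.
14. Fannes, M.; Nachtergaele, B.; Werner, R. Finitely correlated states on quantum spin chains. *Commun. Math. Phys.* 144, 1992.
15. Pérez-García, D.; Verstraete, F.; Wolf, M.; Cirac, J. I. PEPS as unique ground states of local Hamiltonians. *Quantum Inf. Comput.* 8, 2008.
16. Molnár, A.; Garre-Rubio, J.; Pérez-García, D.; Schuch, N.; Cirac, J. I. Normal projected entangled pair states generating the same state. *New J. Phys.* 20, 2018.
17. Cramer, M. et al. Efficient quantum state tomography. *Nat. Commun.* 1, 2010.
18. Shen, R.; Guo, Y.; Yang, S. Construction of non-Hermitian parent Hamiltonian from matrix product states. *Phys. Rev. Lett.* 130, 2023.
19. Azeraf, E.; Monfrini, E.; Pieczynski, W. Linear chain conditional random fields, hidden Markov models, and related classifiers. arXiv preprint, 2023.
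20. Greville, T. N. E. Solutions of the matrix equation XAX = X, and relations between oblique and orthogonal projectors. *SIAM J. Appl. Math.* 26, 1974.
21. Wedin, P.-Å. Perturbation theory for pseudo-inverses. *BIT* 13, 1973.
22. Bhaskara, A.; Charikar, M.; Moitra, A.; Vijayaraghavan, A. Smoothed analysis of tensor decompositions. *STOC*, 2014.
23. Sun, X. Exact decoding on latent variable conditional models is NP-hard. arXiv:1406.4682, 2014.
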